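# A Short Identifiability Proof for Shared Component Analysis of Unpaired Multimodal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared component analysis seeks the latent variables that several data modalities have in common. Timilsina, Shrestha and Fu showed that, for linear mixtures, distribution matching recovers these variables without paired samples. Their main theorem covers shared components that are independent or are supported on a hyper-rectangle. The two cases were treated separately, and the first relied on uniqueness of a cumulant tensor decomposition, under kurtosis conditions absent from the statement. This work gives a short, self-contained proof. The observation is that the theorem already assumes asymmetric marginals, and that asymmetry can be tracked through a mixture by the addition formula for the sine. One application of Hadamard's inequality then settles both cases. The proof needs no tensors, no characterization of the Gaussian law, no differentiation, and no moments beyond the second.

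## 1 Introduction

Different modalities often describe the same content, each blending it with information of its own. A standard model takes each modality to be an unknown linear mixture of shared and private components. With paired samples, *canonical correlation analysis* recovers the shared components up to an invertible matrix [2]. Without pairs, only the two distributions can be compared. This problem is called *unaligned shared component analysis* (unaligned SCA).

The work [1] established identifiability of unaligned SCA. The main difficulty is to exclude linear maps, other than the identity, that preserve the distribution of the shared components. This resembles the identifiability problem of *independent component analysis* (ICA), and suggests a question: *Does unaligned SCA need the identifiability theory of ICA, or do its own hypotheses offer a shorter route?*

**Existing Studies.** The work [3] applied ICA to each modality, which requires all latent components to be independent. The work [1] relaxed this requirement. Its proof, the only one of its theorem that we know of, uses fourth-order cumulants for independent shared components and a geometric argument for bounded ones. The cumulant step can be replaced by an ICA identifiability theorem [4–7], but that moves the work into the cited theorem.

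**Contributions.** We prove [1, Theorem 1] from first principles.

*(i) An Elementary Inequality for Independent Components.* We measure the asymmetry of $X$ by $\int_0^\infty|\mathbb E\sin tX|\,t^{-3}dt$. Expanding $\sin(tX+tY)$ shows that this quantity is strictly subadditive on independent asymmetric variables. This replaces the tensor argument, and also covers components whose kurtosis is zero or undefined.

*(ii) One Argument for Both Conditions.* Each of the theorem's two conditions yields the same scalar inequality. The conclusion then follows from a one-line determinant bound, a device from the source separation literature [8, 9].

**Notation.** Symbols are collected in Appendix A.

## 2 Background

**Generative Model of Interest.** As in [1], the two modalities are

$$
\boldsymbol x^{(q)}=\boldsymbol A^{(q)}\boldsymbol z^{(q)},\qquad \boldsymbol z^{(q)}=[\boldsymbol c^\top,(\boldsymbol p^{(q)})^\top]^\top,\qquad q=1,2. \tag{1}
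$$

Here $\boldsymbol c\in\mathbb R^{d_{\rm C}}$ is shared and $\boldsymbol p^{(q)}\in\mathbb R^{d_{\rm P}^{(q)}}$ is private. They may be dependent. The data $\boldsymbol x^{(q)}\in\mathbb R^{d^{(q)}}$ have zero mean and finite second moments.

**Unaligned SCA: Problem Formulation.** The criterion of [1] asks for matrices $\boldsymbol Q^{(q)}\in\mathbb R^{d_{\rm C}\times d^{(q)}}$ such that

$$
\boldsymbol Q^{(1)}\boldsymbol x^{(1)}\overset{\rm d}{=}\boldsymbol Q^{(2)}\boldsymbol x^{(2)},\qquad 
\boldsymbol Q^{(q)}\,\mathbb E\big[\boldsymbol x^{(q)}(\boldsymbol x^{(q)})^\top\big](\boldsymbol Q^{(q)})^\top=\boldsymbol I,\quad q=1,2. \tag{2}
$$

**Existing Proof and Theoretical Gap.** The proof in [1] first shows that $\boldsymbol Q^{(q)}\boldsymbol x^{(q)}=\boldsymbol\Theta^{(q)}\boldsymbol c$, and then that $\boldsymbol\Theta^{(1)}=\boldsymbol\Theta^{(2)}$. For independent $c_i$, the second step cites uniqueness of the decomposition of the fourth-order cumulant tensor, taking the kurtoses to be finite and nonzero.

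The hypotheses do not imply this. For example, let $b_1,b_2,b_3$ be independent centered Bernoulli$(\rho)$ variables with $\rho(1-\rho)=1/6$. Then $\boldsymbol c=[b_1,\ b_2+b_3]^\top$ satisfies condition (a) below, but its fourth-order cumulant tensor is zero. The proof given here includes such cases.

## 3 Proposed Approach

**Identifiability of Unaligned SCA.** Call $\boldsymbol 0\times\mathbb R^{d_{\rm P}^{(q)}}$ the *private subspace* of modality $q$, and write $\mathbb P_q$ for the law of $\boldsymbol z^{(q)}$.

**Assumption 1 (Modality Variability [1]).** *For $q=1,2$, let $\mathcal P^{(q)}\subset\mathbb R^{d_{\rm C}+d_{\rm P}^{(q)}}$ be any subspace of dimension $d_{\rm P}^{(q)}$, let $\boldsymbol y^{(q)}_1,\dots,\boldsymbol y^{(q)}_{d_{\rm C}}\in\mathbb R^{d_{\rm C}+d_{\rm P}^{(q)}}$ be linearly independent, and form the stripe*

$$
\mathcal A^{(q)}={\rm conv}\{\boldsymbol 0,\boldsymbol y^{(q)}_1,\dots,\boldsymbol y^{(q)}_{d_{\rm C}}\}+\mathcal P^{(q)}.
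$$

*If $\mathcal P^{(1)},\mathcal P^{(2)}$ are not both private and $\mathbb P_q[\mathcal A^{(q)}]>0$ for some $q$, then $\mathbb P_1[k\mathcal A^{(1)}]\ne\mathbb P_2[k\mathcal A^{(2)}]$ for some real $k\neq0$.*

This wording makes two conventions explicit: the assumption applies as soon as one subspace is non-private, and $k\ne0$. The statement in [1] does not spell them out, but its proof uses both. Appendix C shows that the theorem is false if either is dropped.

**Theorem 1.** *Consider model (1) under Assumption 1, with each $\boldsymbol A^{(q)}$ of full column rank and $\mathbb E[\boldsymbol c\boldsymbol c^\top]$ nonsingular. Every solution $(\widehat{\boldsymbol Q}^{(1)},\widehat{\boldsymbol Q}^{(2)})$ of (2) satisfies*

$$
\widehat{\boldsymbol Q}^{(q)}\boldsymbol x^{(q)}=\boldsymbol\Theta^{(q)}\boldsymbol c,\qquad q=1,2,
$$

*with $\boldsymbol\Theta^{(q)}$ invertible. Suppose further that*

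$$
c_i\overset{\rm d}{\ne}kc_j\quad\text{for all } i\ne j,\ k\in\mathbb R,\qquad\qquad c_i\overset{\rm d}{\ne}-c_i\quad\text{for all } i, \tag{3}
$$

*and that one of the following holds:*

*(a) the components $c_1,\dots,c_{d_{\rm C}}$ are independent;*

*(b) the support of $\boldsymbol c$ is a hyper-rectangle $\prod_j[\ell_j,r_j]$.*

*Then $\boldsymbol\Theta^{(1)}=\boldsymbol\Theta^{(2)}$.*

The statement in [1] also asks for non-Gaussian components in (a), which already follows from (3), and for $\ell_j=-r_j$ in (b), which we do not need.

The idea is to assign to each scalar variable a size that scales like the variance but is strictly superadditive under mixing.

**Lemma 1.** *Let $\boldsymbol c$ have zero mean and finite positive variances, and assume (3) together with (a) or (b). There is a real-valued function $G$ of the variables $\boldsymbol u^\top\boldsymbol c$, $\boldsymbol u\in\mathbb R^{d_{\rm C}}$, depending only on their laws, such that $g_j:=G(c_j)>0$ and*

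$$
G(\boldsymbol u^\top\boldsymbol c)\ \ge\ \sum_j u_j^2\,g_j. \tag{4}
$$

*The inequality is strict whenever $\boldsymbol u$ has at least two nonzero entries.*

Under (a), $G$ is a multiple of the variance minus the asymmetry. Under (b), it is the squared width of the support.

To see why the lemma suffices, rescale so that every $g_j=1$. A matrix preserving the law of $\boldsymbol c$ then has rows of length at most one, and any row that mixes components is strictly shorter. The matrix also preserves the covariance, so its determinant is $\pm1$ and no row can be shorter. Appendix B gives the full proofs of the lemma and the theorem.

## 4 Related Works

*Identifiability of ICA.* Each known route that we are aware of to the independent case needs a substantial further ingredient.

| Route | Main ingredients | Extra hypothesis |
|---|---|---|
| Cumulants [1] | Uniqueness of a tensor decomposition | Finite nonzero kurtoses |
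| Darmois–Skitovich [4, 5] | Finite differences and Marcinkiewicz's theorem | None |
| Hessian of the log-density [6] | Uniqueness of an eigendecomposition | $C^2$ log-densities |
| Fourier variant indicated in [6] | The same near the origin, then a local-to-global theorem for characteristic functions (cf. [5]) | None |
| Wasserstein distance to the Gaussian [7] | Equality case of a coupling bound, using Brenier's theorem | None |
| This work | Sine addition formula and Hadamard's inequality | None |

The results in [4–7] also treat symmetric non-Gaussian sources, which our inequality does not. Condition (3) excludes such sources. The work [1] uses asymmetry only at the end, to remove a sign. Using it from the start is what shortens the proof.

*Superadditive Contrast Functions.* Superadditive scale functionals appear in Huber's work on projection pursuit [8], and Pham [9] combined them with a determinant to obtain contrasts for source separation. The width of the support was used in this way in [10], and for dependent sources in bounded component analysis [11]. Our determinant step and our choice of $G$ under (b) come from this line of work. The strict subadditivity inequality in [7] is the closest recent analogue of Lemma 1 under (a).

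*Fourier Measures of Asymmetry.* Testing symmetry through $\mathbb E\sin tX$ is classical [12]. So are probability metrics that divide a difference of characteristic functions by a power of $t$, and their use in characterization problems [13, 14]. Our asymmetry measure is such a distance between $X$ and $-X$. We have not seen its strict subadditivity used to prove identifiability.

## 5 Conclusion

We gave a self-contained proof of the main identifiability theorem for unaligned SCA. Both sufficient conditions reduce to one scalar inequality, and in the independent case this inequality comes from a trigonometric identity.

**Limitations.** The argument relies on asymmetric marginals, so it is not a proof of general ICA identifiability. Like the theorem in [1], it concerns linear mixtures and exactly matched population distributions.

---

# Supplementary Material

## A Notation

| Notation | Definition |
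|---|---|
| $X\overset{\rm d}{=}Y$ | $X$ and $Y$ have the same law |
| $X$ is asymmetric | $X\overset{\rm d}{\ne}-X$ |
| $\boldsymbol e_i$, $[\boldsymbol v]_i$ | $i$th standard basis vector, $i$th entry of $\boldsymbol v$ |
| ${\rm conv}$, ${\rm Null}$ | convex hull, null space |
| $k\mathcal A$, $\mathcal A+\mathcal B$ | dilation of a set, Minkowski sum |

Besides basic integration and linear algebra, we use two textbook facts.

- *A characteristic function determines the law.* In particular, if $\mathbb E\sin tX=0$ for all $t>0$, then $X\overset{\rm d}{=}-X$.
- *Hadamard's inequality.* Every real square matrix satisfies $(\det\boldsymbol B)^2\le\prod_i\sum_jB_{ij}^2$.

## B Proof of Theorem 1

Section B.1 proves the first claim by a condensed form of the argument in [1]. Sections B.2 and B.3 prove Lemma 1, and Section B.4 deduces that $\boldsymbol\Theta^{(1)}=\boldsymbol\Theta^{(2)}$.

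### B.1 Removing the private components

Put $\boldsymbol H^{(q)}=\widehat{\boldsymbol Q}^{(q)}\boldsymbol A^{(q)}$. By (2), the two vectors $\boldsymbol H^{(q)}\boldsymbol z^{(q)}$ have a common law $\mu$ with covariance $\boldsymbol I$. Hence $\boldsymbol H^{(q)}$ is onto, and $\mathcal P^{(q)}={\rm Null}(\boldsymbol H^{(q)})$ has dimension $d_{\rm P}^{(q)}$.

The countably many simplices ${\rm conv}\{\boldsymbol 0,n_1\boldsymbol e_1,\dots,n_{d_{\rm C}}\boldsymbol e_{d_{\rm C}}\}$, with nonzero integers $n_i$, cover $\mathbb R^{d_{\rm C}}$. Fix one of them, $\mathcal S$, with $\mu[\mathcal S]>0$, and choose $\boldsymbol y_i^{(q)}$ with $\boldsymbol H^{(q)}\boldsymbol y_i^{(q)}=n_i\boldsymbol e_i$. For each $q$ these vectors are linearly independent, and the resulting stripe $\mathcal A^{(q)}$ is the preimage of $\mathcal S$ under $\boldsymbol H^{(q)}$. Therefore

$$
\mathbb P_1[k\mathcal A^{(1)}]=\mu[k\mathcal S]=\mathbb P_2[k\mathcal A^{(2)}]\qquad\text{for all }k\ne0,
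$$

and this value is positive at $k=1$. By Assumption 1, both null spaces are private. Thus $\boldsymbol H^{(q)}=[\boldsymbol\Theta^{(q)},\boldsymbol 0]$, where $\boldsymbol\Theta^{(q)}$ is invertible because $\boldsymbol H^{(q)}$ is onto.

### B.2 Lemma 1 under condition (a)

For $X$ with zero mean and finite variance, define

$$
F(X)=\int_0^\infty\frac{|\mathbb E\sin tX|}{t^3}\,dt,\qquad\text{and let}\qquad \kappa=\int_0^\infty\frac{t-\sin t}{t^3}\,dt\in(0,\infty).
$$

Since $\mathbb EX=0$, we have $|\mathbb E\sin tX|\le\mathbb E|tX-\sin tX|$. Tonelli's theorem and rescaling of $t$ give

$$
F(X)\le\kappa\,\mathbb EX^2,\qquad F(kX)=k^2F(X)\quad(k\in\mathbb R). \tag{5}
$$

Let $X,Y$ be two such variables, independent, with $X$ not almost surely zero and $Y$ asymmetric. The addition formula for the sine gives

$$
|\mathbb E\sin t(X+Y)|\ \le\ |\mathbb E\sin tX|+|\mathbb E\sin tY|\cdot\mathbb E|\cos tX|. \tag{6}
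$$

Pick $x_0\ne0$ in the support of $X$. Then $\mathbb E|\cos tX|<1$ whenever $tx_0\notin\pi\mathbb Z$, hence for almost every $t$. Since $Y$ is asymmetric, the continuous function $\mathbb E\sin tY$ is nonzero on some interval of positive $t$. Integrating (6) against $t^{-3}dt$ therefore yields

$$
F(X+Y)<F(X)+F(Y). \tag{7}
$$

Now set

$$
G(X)=2\kappa\,\mathbb EX^2-F(X).
$$

By (5), $g_j>0$ and $G(u_jc_j)=u_j^2g_j$. Variances of independent variables add, so (7) becomes $G(X+Y)>G(X)+G(Y)$. Apply this while adding the nonzero terms of $\sum_ju_jc_j$ one at a time. Each partial sum has positive variance, and each new term is asymmetric and independent of it. This proves (4), with strict inequality when there are two or more terms. ∎

### B.3 Lemma 1 under condition (b)

Set $G(X)=(\operatorname{ess\,sup}X-\operatorname{ess\,inf}X)^2$. Then $g_j=(r_j-\ell_j)^2$, which is positive because $c_j$ has positive variance. Maximizing and minimizing a linear function over the hyper-rectangle gives

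$$
G(\boldsymbol u^\top\boldsymbol c)=\Big(\sum_j|u_j|\sqrt{g_j}\Big)^2 .
$$

Expanding the square proves (4). The inequality is strict when two entries of $\boldsymbol u$ are nonzero, since their cross term is positive. ∎

### B.4 Matching the two transforms

The rank hypotheses and $\mathbb E\boldsymbol x^{(q)}=\boldsymbol 0$ give $\mathbb Ec_j=0$ and $\mathbb Ec_j^2>0$, so Lemma 1 applies. Let $\boldsymbol M=(\boldsymbol\Theta^{(1)})^{-1}\boldsymbol\Theta^{(2)}$. By (2), $\boldsymbol M\boldsymbol c\overset{\rm d}{=}\boldsymbol c$. Hence $\boldsymbol M\,\mathbb E[\boldsymbol c\boldsymbol c^\top]\boldsymbol M^\top=\mathbb E[\boldsymbol c\boldsymbol c^\top]$, and so $(\det\boldsymbol M)^2=1$.

Apply Hadamard's inequality to the matrix with entries $M_{ij}\sqrt{g_j}$, and then (4) to each row of $\boldsymbol M$:

$$
\prod_jg_j\ \le\ \prod_i\sum_jM_{ij}^2\,g_j\ \le\ \prod_iG\big([\boldsymbol M\boldsymbol c]_i\big)\ =\ \prod_ig_i .
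$$

All factors are positive, so (4) is an equality for every row. Each row thus has exactly one nonzero entry, say $[\boldsymbol M\boldsymbol c]_i=kc_j$, and then $c_i\overset{\rm d}{=}kc_j$.

As in [1], the first part of (3) forces $j=i$, equality of variances forces $k=\pm1$, and asymmetry forces $k=1$. Hence $\boldsymbol M=\boldsymbol I$, that is, $\boldsymbol\Theta^{(1)}=\boldsymbol\Theta^{(2)}$. ∎

## C Details on the Conventions in Assumption 1

This appendix is not needed for the proof. It shows that the two conventions stated after Assumption 1 cannot be omitted. Both enter the proof in [1, Appendix B.1], which concludes that *both* null spaces are private, and which exchanges dilation by $k$ with taking a preimage, a step that requires $k\ne0$.

Take $d_{\rm C}=d_{\rm P}^{(1)}=d_{\rm P}^{(2)}=1$ and $\boldsymbol A^{(q)}=\boldsymbol I$. Let $c,p^{(1)},p^{(2)}$ be independent, with $p^{(1)}\sim\mathcal N(0,1)$ and

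$$
c,\ p^{(2)}\ \sim\ \tfrac38\,{\rm Uniform}[-2,2]+\tfrac38\,\delta_0+\tfrac16\,\delta_{-1}+\tfrac1{12}\,\delta_2 ,
$$

where $\delta_a$ is the point mass at $a$. This law is asymmetric, with mean $0$, variance $1$ and support $[-2,2]$, so (3), (a) and (b) all hold. The pair $\boldsymbol Q^{(1)}=[1,0]$, $\boldsymbol Q^{(2)}=[0,1]$ solves (2). However, $\boldsymbol Q^{(2)}\boldsymbol x^{(2)}=p^{(2)}$ is not a multiple of $c$, so the conclusion of the theorem fails. The model nevertheless satisfies each weakened form of the assumption.

**Allowing $k=0$.** Every stripe has $0\cdot\mathcal A^{(q)}=\{\boldsymbol 0\}$, and $\mathbb P_1[\{\boldsymbol 0\}]=0<\mathbb P_2[\{\boldsymbol 0\}]$. So $k=0$ separates every pair of stripes.

**Testing only pairs in which neither subspace is private.** In such a pair, $\mathcal P^{(1)}=\{\boldsymbol z:\boldsymbol h^\top\boldsymbol z=0\}$ with $h_2\ne0$, so $\boldsymbol h^\top\boldsymbol z^{(1)}$ has an everywhere positive density. Put $\gamma=\boldsymbol h^\top\boldsymbol y_1^{(1)}$. For $k>0$, $\mathbb P_1[k\mathcal A^{(1)}]$ is the probability that $\boldsymbol h^\top\boldsymbol z^{(1)}$ lies between $0$ and $k\gamma$.

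- If $\gamma=0$, this probability is zero. The premise of the assumption then gives $\mathbb P_2[\mathcal A^{(2)}]>0$, and $k=1$ separates the stripes.
- If $\gamma\ne0$, it is strictly increasing in $k$. On the other hand, $\mathbb P_2[k\mathcal A^{(2)}]$ is constant for large $k$, because $\boldsymbol z^{(2)}$ is bounded. So some $k>0$ separates the stripes.
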